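\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S^{p-1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{How many unmatched populations replace a known link?\\ A sharp threshold in binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary regression with an unknown bi-log-concave link. The data are $m\ge0$ matched pairs and, from each of $K$ populations, $n$ covariates and $n$ responses that are not paired. The covariate distributions are unknown and are put in general position by independent Gaussian shifts. For fixed $K$, the gain from the unmatched data stays bounded however large $n$ is. Yet very few populations remove this obstruction. For a nonparametric class of smooth covariate distributions, the semi-parametric maximum likelihood estimator is $\sqrt n$-consistent without any matched pair once $K\ge(1+\varepsilon)\log n/\log\log n$, and the constant $1$ cannot be improved. For Gaussian covariates we determine the whole transition. Let $K_*=\log(n/m)/\log\log(n/m)$ and $K/K_*\to\gamma$. For $\gamma\le1$ the optimal gain is $(n/m)^{\gamma/2+o(1)}$. For $\gamma>1$ we construct a $\sqrt{nK}$-consistent, asymptotically normal and efficient estimator. Its variance has a closed form, which comes from a constrained equilibrium problem of potential theory.
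\end{abstract}

\section{Introduction}

In the model $\PP(Y=1\mid X=x)=H_0(\beta_0^\top x)$, an unmatched population is one from which covariates and responses are sampled separately. It reveals a covariate distribution $Q$ and a single number, the success probability $\int H_0(\beta_0^\top x)\,dQ(x)$. Balabdaoui and Chen \cite{BC}, following their work on linear regression \cite{BClin}, combine one such population with a small matched sample through a pooled likelihood. They call its maximizer the SSLEMLE. When the link is known, its gain over the matched maximum likelihood estimator typically grows like the square root of the ratio of the sample sizes. They leave open what happens when the link is only known to satisfy a shape constraint such as bi-log-concavity.

This changes the problem substantially. A population supplies one equation, while the link has infinitely many degrees of freedom with which to absorb it. Unmatched data, however, are often available for several regions, hospitals or years. The question is then how many populations are needed before they inform us about $\beta_0$, and how much they are worth from that point on.

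With a parametric link, several unmatched populations are used in aggregate data studies \cite{PS}, in the combination of micro and macro data \cite{IL}, and in learning from label proportions \cite{Q}. Schur et al.\ \cite{Sch} treat linear models with a growing number of unpaired environments. Without a parametric link, aggregate data usually give only partial identification \cite{Moon}. The same is true of nonparametric regression with a discrete instrument \cite{FH}, a role played here by the population label. At the other extreme, Stoker \cite{St} observed that the response of $\E Y$ to infinitesimal translations of the covariate distribution identifies the direction of $\beta_0$. For matched data and an unknown link, the efficiency bound and an efficient estimator are given in \cite{Cos,KS}. We know of no earlier result that gives the number of unmatched populations needed with an unknown link, or the attainable precision.

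\paragraph{Our contributions.} First, we show that the bi-log-concave SSLEMLE, which has no tuning parameter, is $\sqrt n$-consistent from unmatched data alone with $O(\log n)$ smooth populations. Their covariate distributions may all have different, unknown shapes. For Gaussian mixtures with a common covariance, $(1+\varepsilon)\log n/\log\log n$ populations suffice.

Second, we prove that for arbitrary sub-Gaussian shapes no procedure gains more than a factor $(2K)^{CK}$, even from infinite unmatched samples. For a common shape the bound improves to $K^{(1/2+o(1))K}$, which makes the threshold sharp.

Third, for Gaussian covariates we find the optimal gain on both sides of the threshold $K_*$, for any matched sample size $m=o(n)$. If $K/K_*\to\gamma>1$, the efficiency relative to an oracle who knows the link is exactly
\begin{equation}\label{eff}
\frac{\E\big[g(rU)\,\mathbf 1\{U^2+U'^2\le2\log\gamma\}\big]}{\E[g(rU)]}.
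\end{equation}
Here $U,U'$ are independent standard normal variables, $r$ is the spread of the populations and $g$ is an explicit information weight. As $r\to0$ this ratio tends to $1-1/\gamma$, so that not knowing the link costs $K_*$ of the $K$ populations.

Several of our tools are borrowed. Polynomial approximation of Gaussian convolutions, and the scale $\log n/\log\log n$ that it produces, are familiar from mixture models \cite{WY}. Bounding the inverse of a randomly perturbed matrix one row at a time is standard in smoothed analysis \cite{SST}. The constrained equilibrium problem is due to Rakhmanov \cite{Rak} and Dragnev and Saff \cite{DS}. Its role in discrete polynomial ensembles appears in \cite{Joh}, and representations by mixtures of arcsine laws appear in \cite{BR}. We prove the version that we need.

\paragraph{Organization of the paper.} Section 2 gives the model and the assumptions. Section 3 bounds the error of the SSLEMLE from above and that of every estimator from below. Section 4 establishes asymptotic normality and the exact gain. Section 5 discusses the scope of the results. The proofs are in the appendices.

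\section{Preliminaries and assumptions}

Let $p\ge2$ be fixed. Let $\cH$ be the class of non-degenerate distribution functions $H$ for which $\log H$ and $\log(1-H)$ are concave. The unknown parameters are $\beta_0$ in the unit sphere $\cS$ and $H_0\in\cH$. They are shared by all samples.

The matched pairs $(X_i,Y_i)$, $i\le m$, are i.i.d.\ with $\PP(Y=1\mid X)=H_0(\beta_0^\top X)$. We allow $m=0$ and write $m_+=m+1$. Population $k\le K$ has covariate distribution $Q_k$. Put
\[
\pi_k(\beta,H)=\int H(\beta^\top x)\,dQ_k(x),\qquad \pi=(\pi_1,\dots,\pi_K)^\top .
\]
Given $Q_1,\dots,Q_K$, we observe $\widetilde X_{kj}\sim Q_k$ and $\widetilde Y_{kj}\sim\mathrm{Bernoulli}(\pi_k(\beta_0,H_0))$, $j\le n$, independently of each other and of the matched sample. Their means are $\bar X_k$ and $\bar Y_k$. Let $\widehat\pi_k$ be defined as $\pi_k$, with the empirical distribution of the $\widetilde X_{kj}$ in place of $Q_k$. The likelihood of \cite{BC}, summed over the populations, is
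\begin{align*}
\ell(\beta,H)={}&n\sum_{k=1}^K\Big\{\bar Y_k\log\widehat\pi_k(\beta,H)+(1-\bar Y_k)\log\big(1-\widehat\pi_k(\beta,H)\big)\Big\}\\
&+\sum_{i=1}^m\Big\{Y_i\log H(\beta^\top X_i)+(1-Y_i)\log\big(1-H(\beta^\top X_i)\big)\Big\}.
\end{align*}
An SSLEMLE is any measurable $(\widehat\beta,\widehat H)\in\cS\times\cH$ at which $\ell$ is within $1$ of its supremum over $\cS\times\cH$.

The letters $c,C$ denote positive constants that do not depend on $m,n,K$ and may change from line to line. Assumptions (A0) and (A1) are always in force. The others are used only where stated.

\begin{itemize}
\item (A0): $Q_k$ is the law of $\xi_k+Z_k$ given $\xi_k$. The \emph{shifts} $\xi_k$ are unobserved and i.i.d.\ $\mathcal N(0,r^2I_p)$ with $r>0$. The laws of the $Z_k$, called \emph{shapes}, are non-random and satisfy $\E\exp(c\norm{Z_k}^2)\le2$. Also $\E\norm X^2<\infty$.
\item (A1): $H_0\in\cH_K:=\{H\in\cH:\norm{H-H_*}_\infty\le e^{-K}\}$, where $H_*\in\cH$ is fixed and $H_*(t)(1-H_*(t))\ge ce^{-Ct^2}$.
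\item (A2): $H_*'^2/\{H_*(1-H_*)\}$ is bounded. There is a function $b(t)=ce^{-C|t|^a}\le H_*(t)(1-H_*(t))/2$, with $a\in\{1,2\}$, such that $H_*+h\in\cH$ for every compactly supported $h\in C^2(\R)$ with $|h|+|h'|+|h''|\le b$.
\item (A3): $|\E e^{i\omega^\top Z_k}|\le Ce^{-c\norm\omega^2}$ for all $\omega$ and $k$.
\item (A3$'$): $Z_k$ is the sum of an arbitrary vector $Z_k^0$ with $\norm{Z_k^0}\le C$ and an independent $\mathcal N(0,\Sigma)$ vector, for a fixed positive definite $\Sigma$.
\item (A4): All $Z_k$ have the law of one fixed centered vector $Z$.
\item (A5): $Z_k\sim\mathcal N(0,I_p)$ for all $k$, and $X\sim\mathcal N(0,I_p)$.
\end{itemize}

Some condition of general position is needed, because $K$ identical populations supply only one equation. The shifts in (A0) provide it. All probabilities include the draw of the shifts.

No estimator uses $H_*$, and a fixed true link is covered by taking $H_*=H_0$. The neighborhood $\cH_K$ lets us state upper and lower bounds over the same set. The upper bounds hold along arbitrary non-random sequences of parameters satisfying the assumptions, and hence uniformly.

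Assumption (A2) is needed only for lower bounds. It says that $H_*$ is not on the boundary of the shape constraint. A smooth increasing distribution function is bi-log-concave if and only if $H'^2-HH''$ and $H'^2+(1-H)H''$ are non-negative. For the logistic link these equal $H^3(1-H)$ and $H(1-H)^3$, so (A2) holds with $a=1$. For the probit link they equal $\varphi(t)\int_{-\infty}^{\pm t}H$, where $\varphi$ is the standard normal density, so (A2) holds with $a=2$.

We use the following notation.
\begin{itemize}
\item $t_k=\beta_0^\top\xi_k$, and $w_k\in\R^{p-1}$ is the component of $\xi_k$ in $\beta_0^\perp$, written in an orthonormal basis. The matrix $W$ with rows $w_k^\top$ is independent of the $t_k$.
\item $T=C\sqrt{\log2K}$ and $\mathcal E=\{\max_k\norm{\xi_k}\le T\}$, with $C$ so large that $\PP(\mathcal E)\to1$ as $K\to\infty$.
\item $\eta=K^{-1/2}$, and $\norm y_K=\norm y/\sqrt K$ for $y\in\R^K$.
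\item ``With high probability'' means with probability tending to one. A quantity is \emph{negligible} if it is $O_\PP(K^{-A})$ for every $A$.
\end{itemize}

\begin{lemma}\label{blc}
$H_*'$ is positive, bounded and uniformly continuous. If $H_i\in\cH$ converge pointwise to $H_*$, then $H_i'\to H_*'$ in $L_\infty(\R)$.
\end{lemma}

\begin{lemma}\label{quad}
Let $\Pi$ be an orthogonal projector on $\R^K$, $D=\mathrm{diag}(D_k)$, and $\Gamma$ a $K\times(p-1)$ matrix. Suppose that $(\Pi,D,\Gamma)$ is independent of $W$ and that the entries of $D$ and $\Gamma$ are bounded by $C$. Then
\[
(DW+\Gamma)^\top\Pi(DW+\Gamma)=r^2\Big(\sum_kD_k^2\Pi_{kk}\Big)I_{p-1}+\Gamma^\top\Pi\Gamma+O_\PP(\sqrt K).
\]
\end{lemma}

\begin{lemma}\label{interp}
Let $K\to\infty$, $L\le K$ and $z_k=e^{\eta t_k}$. With high probability $\min_{k\ne l}|t_k-t_l|\ge K^{-3}$, and every polynomial $q(z)=\sum_{j<L}q_jz^j$ satisfies
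\[
\sum_j|q_j|\le e^{CK}K^{L/2}\max_{k\le L}|q(z_k)|.
\]
This inequality persists if the $t_k$ are moved by uniformly negligible amounts.
\end{lemma}

These lemmas are proved in Appendix \ref{app:aux}.

\section{The number of populations needed}

\subsection{Rate of convergence of the SSLEMLE}

\begin{theorem}\label{upper}
Suppose that $K\to\infty$, $\log K=o(\log n)$ and $m=o(nK)$. Then
\[
\norm{\widehat\beta-\beta_0}=O_\PP\Big(\sqrt{\frac{1+m/K}{n}}+d_K\Big).
\]
Under (A3) this holds with $d_K=e^{-cK}$. Under (A3$'$) it holds with $d_K=K^{-(1-\varepsilon)K/2}$, for every $\varepsilon\in(0,1)$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Up to an error $d_K$, a change of link moves the vector $\pi$ within a subspace whose codimension is proportional to $K$. A change of $\beta$ moves $\pi$ out of this subspace, because it involves the independent components $w_k$. The term $m/K$ can always be removed by leaving out the matched sample.

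\subsection{A limit on the statistical gain}

For $\beta_0,\beta_1\in\cS$ define the testing risk
\[
\mathcal R(\beta_0,\beta_1)=\inf_\phi\Big\{\sup_{H\in\cH_K}\PP_{\beta_0,H}(\phi=1)+\sup_{H\in\cH_K}\PP_{\beta_1,H}(\phi=0)\Big\}.
\]
The test $\phi$ may be randomized and may use the matched sample, the shapes, the shifts and the exact success probabilities. The unmatched samples can be simulated from this information, so the next theorem applies to every $n$.

\begin{theorem}\label{lower}
Suppose that (A2) holds.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$ there is a constant $C$ such that, for all $m\ge0$ and $K\ge1$,
\[
\norm{\beta_1-\beta_0}\le m_+^{-1/2}(2K)^{-CK}\quad\Longrightarrow\quad\mathcal R(\beta_0,\beta_1)\ge1-\alpha .
\]
\item[(ii)] Suppose also that (A5) holds, or that (A4) holds and $a=1$. If $K\to\infty$ and $\norm{\beta_1-\beta_0}\le m_+^{-1/2}K^{-(1+\varepsilon)K/2}$ for some $\varepsilon>0$, then $\mathcal R(\beta_0,\beta_1)\to1$.
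\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. For fixed $K$, including the case $K=1$ of \cite{BC}, the error in every direction therefore remains at least of order $m^{-1/2}$. The two theorems meet as follows.

\begin{cor}
Suppose that $m=0$, $\log K=o(\log n)$, and that (A2) with $a=1$, (A3$'$) and (A4) hold. Fix $\varepsilon\in(0,1)$. If $K\ge(1+\varepsilon)\log n/\log\log n$, the SSLEMLE is $\sqrt n$-consistent uniformly over $\cS\times\cH_K$. If $K\le(1-\varepsilon)\log n/\log\log n$, no estimator is.
\end{cor}

\begin{proof}
In the first case $K\log K\ge(1+\varepsilon-o(1))\log n$, and Theorem \ref{upper} applies. In the second case $K\log K\le(1-\varepsilon)\log n$ for large $n$. Apply Theorem \ref{lower}(i) along subsequences where $K$ is bounded, and Theorem \ref{lower}(ii) along those where $K\to\infty$.
\end{proof}

\section{Weak convergence and the statistical gain}

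In this section
\begin{equation}\label{regime}
N=\frac n{m_+}\to\infty,\qquad K_*=\frac{\log N}{\log\log N},\qquad\frac K{K_*}\to\gamma\in(0,\infty),\qquad\beta_0\to\beta_* .
\end{equation}
Thus $K^K=N^{\gamma+o(1)}$ and $e^{CK}=N^{o(1)}$. Under (A4), put $G_*(t)=\E H_*(t+\beta_*^\top Z)$ and
\[
g=\frac{G_*'^2}{G_*(1-G_*)+\operatorname{Var}(\beta_*^\top Z)\,G_*'^2},\qquad
\iota(\gamma)=r^2\,\E\big[g(rU)\mathbf 1\{U^2+U'^2\le2\log\gamma\}\big].
\]
The two terms in the denominator of $g$ come from sampling the responses and the covariates.

\subsection{Asymptotic normality under a common shape}

We refine the SSLEMLE in three steps.
\begin{enumerate}
\item Let $\widetilde\beta$ be the SSLEMLE computed without the matched sample.
\item Let $\widetilde q$ be the polynomial of least degree through the points $(\widetilde\beta^\top\bar X_k,\bar Y_k)$, $k\le\lceil\sqrt K\rceil$. Let $\widetilde\sigma^2$ be the sample variance of the $\widetilde\beta^\top\widetilde X_{1j}$. Put
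\[
\widehat v_k=\bar Y_k(1-\bar Y_k)+\widetilde\sigma^2\,\widetilde q\,'(\widetilde\beta^\top\bar X_k)^2 .
\]
\item Put $\varepsilon_K=(\log K)^{-1/2}$, $L=\min\{\lfloor(1-\varepsilon_K)K\rfloor,\lceil(1+\varepsilon_K)K_*\rceil\}$ and
\[
\widehat G(t;\beta)=\frac1m\sum_{i=1}^mY_i\,e^{t\beta^\top X_i-t^2/2},
\]
with $\widehat G=0$ if $m=0$. Let $\check\beta$ minimize, over $\beta\in\cS$ with $\norm{\beta-\widetilde\beta}\le e^{-K}$,
\[
S(\beta)=\min_{\deg q<L}\ \sum_{k=1}^K\frac{\big\{\bar Y_k-\widehat G(\beta^\top\bar X_k;\beta)-q(\beta^\top\bar X_k)\big\}^2}{\widehat v_k}.
\]
\end{enumerate}
These steps are well defined with high probability. Otherwise we put $\check\beta=\widetilde\beta$.

\begin{theorem}\label{normal}
Assume \eqref{regime}. Suppose either that $m=0$ and (A3$'$) and (A4) hold, or that $m$ is arbitrary and (A5) holds.
\begin{enumerate}
\item[(i)] If $\gamma\le1$, then $\norm{\check\beta-\beta_0}=O_\PP(m_+^{-1/2}N^{-\gamma/2+\varepsilon})$ for every $\varepsilon>0$.
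\item[(ii)] If $\gamma>1$, then
\[
\sqrt{nK}\,(\check\beta-\beta_0)\to_d\mathcal N\Big(0,\ \frac{I_p-\beta_*\beta_*^\top}{\iota(\gamma)}\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:normal}. The disc in the definition of $\iota$ comes from the next lemma, which is proved in Appendix \ref{app:aux}. It describes which populations are used up by fitting the polynomial $q$. For a $K\times L$ matrix $\Phi$ and a set $J$ of $L$ rows, $\Phi_J$ is the corresponding square submatrix.

\begin{lemma}\label{lev}
Let $\Pi$ be the projector on the orthogonal complement of the columns of $\Phi$.
\begin{enumerate}
\item[(i)] Suppose that $K\to\infty$, $K/L\to\gamma\in(1,\infty)$ and that, for some numbers $c_K$ and uniformly in $J$,
\[
\log|\det\Phi_J|=c_K+\sum_{k<l,\ k,l\in J}\log|t_k-t_l|+o_\PP(K^2).
\]
Then, for every bounded continuous $f$,
\[
\frac1K\sum_k\Pi_{kk}f(t_k)\to_\PP\E\big[f(rU)\mathbf 1\{U^2+U'^2\le2\log\gamma\}\big].
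\]
\item[(ii)] Suppose that $\Phi$ has rank $L$ and $|\det\Phi'_J-\det\Phi_J|\le\epsilon|\det\Phi_J|$ for all $J$, with $\epsilon<1$. Then the projector $\Pi'$ associated with $\Phi'$ satisfies $\norm{\Pi'-\Pi}\le\epsilon$.
\end{enumerate}
\end{lemma}

\subsection{The exact gain for Gaussian covariates}

For Gaussian covariates neither part of Theorem \ref{normal} can be improved.

\begin{theorem}\label{bound}
Assume \eqref{regime}, (A2) and (A5). The infima below are over all estimators.
\begin{enumerate}
\item[(i)] If $\gamma\le1$, then for every $\varepsilon>0$
\[
\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{\beta\in\cS,\,H\in\cH_K}\PP_{\beta,H}\big(\norm{\bar\beta-\beta}>m_+^{-1/2}N^{-\gamma/2-\varepsilon}\big)\ge\frac12 .
\]
\item[(ii)] If $\gamma>1$, then for every unit vector $u\perp\beta_*$
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\bar\beta}\sup_{\substack{\beta\in\cS,\ H\in\cH_K\\ \norm{\beta-\beta_*}\le M/\sqrt{nK}}}\E_{\beta,H}\min\big\{M^2,\ nK\,(u^\top(\bar\beta-\beta))^2\big\}\ge\frac1{\iota(\gamma)} .
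\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{lower}(ii), since $K^{K/2}=N^{\gamma/2+o(1)}$. Part (ii) is proved in Appendix \ref{app:bound}.
\end{proof}

\begin{rem}
Under (A5), the efficient information of a matched pair in a direction $u\perp\beta_*$ is $\iota_0=\E[H_*'(U)^2/\{H_*(U)(1-H_*(U))\}]$; see \cite{Cos}. Let $m\to\infty$, and define the gain as $(m\iota_0)^{-1/2}$ divided by the optimal error based on all the data. Theorems \ref{normal} and \ref{bound} give
\[
\text{gain}=\begin{cases}(n/m)^{\gamma/2+o(1)},&\gamma\le1,\\[3pt](1+o(1))\sqrt{\dfrac{nK}{m}\,\dfrac{\iota(\gamma)}{\iota_0}},&\gamma>1.\end{cases}
\]
For $\gamma>1$ this is a ratio of asymptotic standard deviations.
\end{rem}

\begin{rem}
If the link is known, population $k$ contributes the information $n\,g(t_k)w_kw_k^\top$ after $\xi_k$ is eliminated. The total is asymptotic to $nK\iota(\infty)I_{p-1}$. The relative efficiency is therefore $\iota(\gamma)/\iota(\infty)$, which is \eqref{eff}. It increases continuously from $0$ at $\gamma=1$ to $1$ as $\gamma\to\infty$.
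\end{rem}

\section{Conclusions, discussion and future work}

With an unknown link, the value of unmatched data depends mainly on the number of populations. Enlarging a fixed number of them yields a bounded gain. For Gaussian covariates, each further population multiplies the gain by about $\sqrt K$ until $K$ reaches $K_*$. Beyond that point the unmatched data give the parametric rate in their total sample size, and the matched pairs matter, to first order, only through $K_*$.

The results have limits. The shifts are assumed Gaussian and the link is common to all populations. Optimality of the variance is proved only for Gaussian covariates. For populations with different shapes, the bounds under (A3$'$) determine the order of the threshold for each choice of shapes, but not its constant. We prove asymptotic normality for $\check\beta$ and not for the SSLEMLE itself, and we do not address the computation of the SSLEMLE. Finally, $K_*$ grows so slowly that the limiting formulas need not be accurate at moderate sample sizes.

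\appendix

\section{Proof of the rate of convergence}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $\pi^0=\pi(\beta_0,H_0)$, $\widehat\pi^0=\widehat\pi(\beta_0,H_0)$ and $\rho_n=\sqrt{(1+m/K)/n}\to0$. We use the Vapnik--Chervonenkis (VC) inequality in the following form. For $s$ independent observations, not necessarily identically distributed, the largest deviation of the empirical measure from its mean over a fixed VC class of sets has second moment $O(1/s)$.

\medskip\noindent\emph{Step 1: the fitted probabilities.} On $\mathcal E$, (A0) and (A1) give $\pi_k^0(1-\pi_k^0)\ge K^{-C}$. Since $\max_k|\widehat\pi_k^0-\pi_k^0|=O_\PP(\sqrt{K/n})$ is negligible, with high probability the Bernoulli Kullback--Leibler divergence satisfies
\[
\mathrm{kl}(\bar Y_k,\widehat\pi_k^0)\le\frac{2(\bar Y_k-\widehat\pi_k^0)^2}{\pi_k^0(1-\pi_k^0)}\quad\text{for all }k .
\]
Given the shifts, the right side has mean at most $4/n$. The matched part of $\ell$ is non-positive everywhere, and at the truth its mean is at least $-m\log2$. Hence $\ell(\widehat\beta,\widehat H)\ge\ell(\beta_0,H_0)-1$ implies
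\[
n\sum_k\mathrm{kl}\big(\bar Y_k,\widehat\pi_k(\widehat\beta,\widehat H)\big)=O_\PP(K+m).
\]
The function $H(\beta^\top x)=\int\mathbf 1\{\beta^\top x\ge s\}\,dH(s)$ is a mixture of indicators of half-spaces, so $\E\sup_{\beta,H}(\widehat\pi_k-\pi_k)^2\le C/n$. With Pinsker's inequality and $\E(\bar Y_k-\pi_k^0)^2\le1/n$, we obtain
\begin{equation}\label{fit}
\norm{\pi(\widehat\beta,\widehat H)-\pi^0}_K=O_\PP(\rho_n).
\end{equation}

\noindent\emph{Step 2: consistency.} For non-random $(\beta,H)$ let $\Delta_k(\beta,H)=\E(\pi_k(\beta,H)-\pi_k^0)^2$. A product $\pi_k(\beta,H)\pi_k(\beta',H')$ is a mixture of the conditional probabilities, given $\xi_k$, that $(\widetilde X_{k1},\widetilde X_{k2})$ lies in a product of two half-spaces. Such products form a VC class, and the pairs are independent over $k$. Jensen's inequality and the VC inequality give
\[
\sup_{\beta,H}\Big|\norm{\pi(\beta,H)-\pi^0}_K^2-\frac1K\sum_k\Delta_k(\beta,H)\Big|=O_\PP(K^{-1/2}).
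\]
Thus $\min_k\Delta_k(\widehat\beta,\widehat H)\to_\PP0$.

Consider any non-random sequence $(\beta,H,k)$ with $\Delta_k(\beta,H)\to0$. Along a subsequence, $\beta\to\beta_\infty$, $\beta_0\to\beta_*$, and $Z_k$ converges in law to a sub-Gaussian vector $Z$. By Helly's theorem we may also assume that $H$ converges to a non-decreasing right-continuous $H_\infty$ at its continuity points. Let $Z_k'$ be an independent copy of $Z_k$. Then $\Delta_k$ is the expectation of a bounded function of the projections of $\xi_k+Z_k$ and $\xi_k+Z_k'$ on $\beta$ and $\beta_0$. The limits of these projections have continuous laws, so we may pass to the limit. This gives
\[
G_\infty(\beta_\infty^\top\xi)=G_*(\beta_*^\top\xi)\quad\text{for almost every }\xi\in\R^p,
\]
where $G_\infty(t)=\E H_\infty(t+\beta_\infty^\top Z)$ and $G_*(t)=\E H_*(t+\beta_*^\top Z)$. Since $G_*$ is strictly increasing and $G_\infty$ is non-decreasing, we must have $\beta_\infty=\beta_*$ and $G_\infty=G_*$. In particular $H_\infty$ is a distribution function. The characteristic function of $\beta_*^\top Z$ is analytic and so has isolated zeros. Taking Fourier transforms gives $H_\infty=H_*$.

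Together with Lemma \ref{blc}, this proves
\begin{equation}\label{cons}
\norm{\widehat\beta-\beta_0}+\norm{\widehat H'-H_*'}_\infty\to_\PP0 .
\end{equation}

\noindent\emph{Step 3: the directions spanned by the link.} We construct a subspace $\mathcal V\subset\R^K$, of codimension at least $cK$ and depending on the shifts only through $t_1,\dots,t_K$, such that on $\mathcal E$
\begin{equation}\label{width}
\sup_{H\in\cH}\ \inf_{y\in\mathcal V}\norm{\pi(\beta_0,H)-y}_K\le Cd_K .
\end{equation}
In this step expectations are over $Z_k$ only.

Under (A3$'$), $\pi_k(\beta_0,H)=\E G(t_k+\beta_0^\top Z_k^0)$, where $G(t)=\E H(t+sU)$ and $s^2=\beta_0^\top\Sigma\beta_0$. In terms of Hermite polynomials, $G^{(j)}(t)=s^{-j}\E[H(t+sU)\mathrm{He}_j(U)]$. Therefore
\begin{equation}\label{deriv}
\norm{G^{(j)}}_\infty\le C^j\sqrt{j!}.
\end{equation}
Take $L=\lfloor(1-\varepsilon/2)K\rfloor$, and let $\mathcal V$ be spanned by the vectors $(\E(t_k+\beta_0^\top Z_k^0)^j)_k$, $0\le j<L$. The Taylor remainder is at most $(CT)^L/\sqrt{L!}$, which is at most $d_K$ for large $K$.

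Under (A3), put $\zeta_k=t_k+\beta_0^\top Z_k$. Replace $H$ by the periodic extension of its restriction to $[-\sqrt K,\sqrt K)$. This changes $\E H(\zeta_k)$ by at most $\PP(|\zeta_k|\ge\sqrt K)\le Ce^{-cK}$. By Parseval's identity, the new expectation is $\sum_{j\in\mathbb Z}H_j\,\E e^{i\pi j\zeta_k/\sqrt K}$, with Fourier coefficients $|H_j|\le1$. By (A3), the terms with $|j|>K/4$ contribute at most $Ce^{-cK}$. Let $\mathcal V$ be spanned by the real and imaginary parts of the vectors $(\E e^{i\pi j\zeta_k/\sqrt K})_k$, $0\le j\le K/4$. This proves \eqref{width}.

\medskip\noindent\emph{Step 4: linearization.} Let $x\in\R^{p-1}$ be the component of $\delta=\widehat\beta-\beta_0$ in $\beta_0^\perp$. The component along $\beta_0$ is $-\norm\delta^2/2$. By Lemma \ref{blc}, for each $\epsilon>0$ there is a constant $C_\epsilon$ with
\[
|\widehat H(s+u)-\widehat H(s)-uH_*'(s)|\le|u|\big(\norm{\widehat H'-H_*'}_\infty+\epsilon+C_\epsilon|u|\big).
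\]
Integrating with respect to $Q_k$ and using \eqref{cons} gives
\[
\norm{\pi(\widehat\beta,\widehat H)-\pi(\beta_0,\widehat H)-(DW+\Gamma)x}_K=o_\PP(\norm\delta).
\]
Here $D_k=\E H_*'(t_k+\beta_0^\top Z_k)$, and row $k$ of $\Gamma$ is the component of $\E[H_*'(t_k+\beta_0^\top Z_k)Z_k]$ in $\beta_0^\perp$, with expectations over $Z_k$. Both are bounded functions of $t_k$.

Let $\Pi$ project on $\mathcal V^\perp$. Then $0\le\Pi_{kk}\le1$ and $\sum_k\Pi_{kk}\ge cK$. For a large constant $M$, with high probability fewer than $cK/2$ of the $t_k$ lie outside $[-M,M]$. For the other indices, $D_k$ is bounded away from zero. Lemma \ref{quad} now shows that, with high probability, $\norm{\Pi(DW+\Gamma)y}_K\ge c\norm y$ for all $y$. By \eqref{fit} and \eqref{width},
\[
c\norm\delta\le O_\PP(\rho_n)+Cd_K+o_\PP(\norm\delta),
\]
and the theorem follows.
\end{proof}

\section{Proof of the limit on the gain}\label{app:lower}

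\begin{proof}[Proof of Theorem \ref{lower}]
In this proof $t_k=\beta_1^\top\xi_k$, $z_k=e^{\eta t_k}$ and $\delta=\norm{\beta_1-\beta_0}$. Matrix norms are operator norms on $\ell_\infty$.

\medskip\noindent\emph{Step 1: reduction to a matrix inverse.} Let $h_0,\dots,h_{K-1}$ be non-random, smooth and compactly supported, and let $B\ge1$ satisfy
\begin{equation}\label{B}
\sum_j(|h_j|+|h_j'|+|h_j''|)\le Bb .
\end{equation}
Put $H_\theta=H_*+\sum_j\theta_jh_j$, $\tau=\alpha e^{-K}/(B\sqrt{m_+})$ and $\mathcal C=[-\tau,\tau]^K$. By (A2), $H_\theta\in\cH_K$ for $\theta\in\mathcal C$, and these links have a common Lipschitz constant $C$. Under both hypotheses we draw $\theta$ uniformly from $\mathcal C$, independently of the shifts. Then $1-\mathcal R$ is at most the total variation distance between the two resulting laws of the observations.

By (A2), the squared Hellinger distance between the Bernoulli laws with parameters $H_\theta(t)$ and $H_*(t)$ is at most $\alpha^2/m_+$. For the parameters $H_*(s)$ and $H_*(t)$ it is at most $C(s-t)^2$. At a cost $C\alpha+C\sqrt m\,\delta$ in total variation, we may therefore replace the matched sample, under both hypotheses, by an independent sample from $(\beta_0,H_*)$. It remains to compare the laws of $\pi(\beta_0,H_\theta)$ and $\pi(\beta_1,H_\theta)$ given the shifts.

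Let $M_{kj}=\int h_j(\beta_1^\top x)\,dQ_k(x)$. Let $\mathcal E'\subset\mathcal E$ be an event, determined by the shifts, on which $\norm{M^{-1}}\le\Lambda$ for some $\Lambda\ge1$. On $\mathcal E'$ define the affine map
\[
\mathcal A(\theta)=\theta+M^{-1}\{\pi(\beta_0,H_\theta)-\pi(\beta_1,H_\theta)\}.
\]
By linearity, $\pi(\beta_1,H_{\mathcal A(\theta)})=\pi(\beta_0,H_\theta)$. Moreover $\norm{\mathcal A(\theta)-\theta}_\infty\le\epsilon\tau$ on $\mathcal C$, where $\epsilon=C\Lambda T\delta/\tau$. If $\epsilon<1$, then
\[
(1-\epsilon)\mathcal C\subset\mathcal A(\mathcal C)\subset(1+\epsilon)\mathcal C .
\]
For the first inclusion, apply Brouwer's theorem to $\theta\mapsto y+\theta-\mathcal A(\theta)$ with $y\in(1-\epsilon)\mathcal C$. Since $\mathcal A(\theta)$ is uniform on $\mathcal A(\mathcal C)$, its total variation distance from $\theta$ is at most $1-\{(1-\epsilon)/(1+\epsilon)\}^K\le2K\epsilon$. The bound $2K\epsilon$ is trivial if $\epsilon\ge1$. Thus
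\begin{equation}\label{tv}
1-\mathcal R\le\PP(\mathcal E'^c)+C\alpha+C\alpha^{-1}e^KKT\,\Lambda B\sqrt{m_+}\,\delta .
\end{equation}

\noindent\emph{Step 2: arbitrary shapes.} Here constants may depend on $\alpha$. Choose the constant in $T$ so that $\PP(\mathcal E)\ge1-\alpha$ for all $K$. On $\mathcal E$ we have $z_k\in[1/C,C]$. First consider the matrix
\[
M^\circ_{kj}=\mu_{kj}z_k^j,\qquad\mu_{kj}=\E e^{j\eta\beta_1^\top Z_k}\ge e^{-C\sqrt K},
\]
where the inequality is Jensen's.

Fix $k$ and choose a unit vector $y$ that is orthogonal to the other rows and depends only on them. The Euclidean distance from row $k$ to their span is at least $|q(z_k)|$, where $q(z)=\sum_jy_j\mu_{kj}z^j$. This polynomial is independent of $z_k$. Write $q(z)=q_*\prod_i(z-\zeta_i)$. Then
\[
|q_*|\prod_i(1+|\zeta_i|)\ge\sum_j|y_j|\mu_{kj}\ge e^{-C\sqrt K}.
\]
The density of $z_k$ on $[1/C,C]$ is at most $C\sqrt K$. So the probability that $z_k$ is in this interval and within $cK^{-5/2}$ of a root is at most $\alpha/K$, for $c$ small. If $z_k$ is in the interval and not that close to a root, then $|z_k-\zeta_i|\ge cK^{-5/2}(1+|\zeta_i|)$ for all $i$, and hence $|q(z_k)|\ge(2K)^{-CK}$.

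The columns of $(M^\circ)^{-1}$ have Euclidean norms equal to the reciprocals of these row distances. Therefore, with probability at least $1-2\alpha$, $\mathcal E$ holds and $\norm{(M^\circ)^{-1}}\le(2K)^{CK}$.

Now let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Take
\[
h_j(s)=\chi(s/s_K)e^{j\eta s},\qquad s_K=C_1\sqrt{K\log2K}.
\]
On $\mathcal E$, (A0) and the Cauchy--Schwarz inequality give $|M_{kj}-M^\circ_{kj}|\le e^{CK-cs_K^2}$ for $C_1$ large, with $c,C$ independent of $C_1$. For $C_1$ large enough, therefore, $\norm{M^{-1}}\le2\norm{(M^\circ)^{-1}}$. Also \eqref{B} holds with
\[
B=\exp\{C\sqrt K\,s_K+Cs_K^a\}\le(2K)^{CK}.
\]
Part (i) follows from \eqref{tv}, after replacing $\alpha$ by a small multiple of itself.

\medskip\noindent\emph{Step 3: a common shape.} Under (A4), $\mu_{kj}$ does not depend on $k$. Then $M^\circ$ is a Vandermonde matrix times a diagonal matrix, and Lemma \ref{interp} allows $\Lambda=e^{CK}K^{K/2}$ with $\PP(\mathcal E')\to1$. If $a=1$, then $\log B=O(K\sqrt{\log K})$.

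Under (A5) we use other functions. Let $\psi$ be a smooth even probability density supported on $[-1,1]$, and put $\Psi(t)=\int e^{ts}\psi(s)\,ds\ge1$. Take $h_j(s)=e^{s^2/2}\psi(s-j\eta)$. Then \eqref{B} holds with $B=e^{CK}$, and
\begin{equation}\label{hbar}
\bar h_j(t):=\E h_j(t+U)=\varphi(t)\Psi(t)e^{j\eta t}.
\end{equation}
Since $\varphi(t_k)\ge K^{-C}$ on $\mathcal E$, Lemma \ref{interp} again allows $\Lambda=e^{CK}K^{K/2}$.

In both cases $\Lambda B=K^{(1/2+o(1))K}$. Taking $\alpha=1/K$ in \eqref{tv} proves part (ii).
\end{proof}

\section{Proof of weak convergence}\label{app:normal}

\begin{proof}[Proof of Theorem \ref{normal}]
Put $G_0(t)=\E H_0(t+\beta_0^\top Z)$ and
\[
v_k=G_0(t_k)(1-G_0(t_k))+\operatorname{Var}(\beta_0^\top Z)G_0'(t_k)^2,\qquad D_k=G_0'(t_k)/\sqrt{v_k}\le C .
\]
The function $G_0$ satisfies \eqref{deriv}. The density of $\beta_0^\top Z$ at $s$ is at least $ce^{-Cs^2}$, and $H_0$ gives mass at least $1/2$ to a fixed interval. Hence, on $\mathcal E$, both $v_k$ and $D_k$ lie in $[K^{-C},C]$. We work on $\mathcal E$ and assume that the $t_k$ are $K^{-3}$-separated, as Lemma \ref{interp} permits.

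By \eqref{regime}, $e^{CK}n^{-1/2}\to0$ for every $C$. Theorem \ref{upper} with $m=0$ gives $\norm{\widetilde\beta-\beta_0}=o_\PP(e^{-K})$. With high probability, the search region therefore contains all $\beta\in\cS$ within $e^{-K}/2$ of $\beta_0$, and none further than $2e^{-K}$. Bounds below are uniform over this region.

\medskip\noindent\emph{Step 1: the weights.} Let $l=\lceil\sqrt K\rceil$. The polynomial $\widetilde q$ is the interpolant of $G_0$ plus the interpolant of the errors $\bar Y_k-G_0(\widetilde\beta^\top\bar X_k)$, which are uniformly $O_\PP(Te^{-K})$. By Lagrange's formula, the derivative of the second interpolant is $O_\PP(K^{Cl}e^{-K})$ on $[-T-1,T+1]$. By Rolle's theorem and \eqref{deriv}, the derivative of the first differs there from $G_0'$ by at most $(CT)^l\sqrt{l!}/(l-1)!$. Both bounds are negligible, and so is the error in $\widetilde\sigma^2$. Hence $\max_k|\widehat v_k/v_k-1|$ is negligible.

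\medskip\noindent\emph{Step 2: the bias.} Let $R_L=m_+^{-1/2}(CT)^L/\sqrt{L!}$. We claim that, for $|t|\le T+1$,
\begin{equation}\label{bias}
\widehat G(t;\beta)=G_0(t)+q_\beta(t)+O(T\norm{\beta-\beta_0}^2)+O_\PP(R_L),
\end{equation}
where $q_\beta$ is a polynomial of degree less than $L$. For $m=0$ this is Taylor's formula with \eqref{deriv}.

For $m\ge1$, (A5) gives $\E\widehat G(t;\beta)=G_0(t\beta^\top\beta_0)$, and $1-\beta^\top\beta_0=\norm{\beta-\beta_0}^2/2$. The generating function of the multivariate Hermite polynomials gives
\[
\widehat G(t;\beta)-\E\widehat G(t;\beta)=\sum_{\mathbf j\in\mathbb N_0^p}\frac{(t\beta)^{\mathbf j}}{\mathbf j!}\,\zeta_{\mathbf j},
\]
where $\zeta_{\mathbf j}$ is the centered average of the $Y_i\mathrm{He}_{\mathbf j}(X_i)$. We have $\E\zeta_{\mathbf j}^2\le\mathbf j!/m$ and $\sum_{|\mathbf j|=j}(\mathbf j!)^{-1/2}\le p^j/\sqrt{j!}$. So the terms with $|\mathbf j|\ge L$ sum to $O_\PP(R_L)$, uniformly in $t$ and $\beta$. This proves \eqref{bias}.

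Since $L$ is of order $K$,
\begin{equation}\label{RL}
\log(\sqrt{m_+}\,R_L)=-\tfrac12L\log K+O(K\log\log K).
\end{equation}

\noindent\emph{Step 3: linearization.} Let $x$ be the component of $\beta$ in $\beta_0^\perp$, and put $s_k=\beta^\top\bar X_k$, $A=DW$ and
\[
e_k=v_k^{-1/2}\big\{\bar Y_k-G_0(t_k)-G_0'(t_k)\beta_0^\top(\bar X_k-\xi_k)\big\}.
\]
Given the shifts, the variables $\sqrt n\,e_k$ are independent, with mean $0$, variance $1$ and uniformly bounded fourth moments. Taylor's formula gives, uniformly in $k$,
\[
v_k^{-1/2}\{\bar Y_k-G_0(s_k)\}=e_k-(Ax)_k+O_\PP\big(K^C(\norm x^2+n^{-1})\big).
\]
Let $\Pi$ be the projector of Lemma \ref{lev} for the matrix $(v_k^{-1/2}t_k^j)_{k\le K,\,0\le j<L}$. It is independent of $W$. The criterion $S(\beta)$ uses instead the projector for $(\widehat v_k^{-1/2}s_k^j)$. The maximal minors of both matrices are weighted Vandermonde determinants. Since $\max_k|s_k-t_k|$ is negligible and the $t_k$ are separated, Step 1 shows that their ratios differ from $1$ by a uniformly negligible amount. By Lemma \ref{lev}(ii) and \eqref{bias}, there is a negligible $\omega_K$ such that
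\begin{equation}\label{lin}
\Big|\sqrt{S(\beta)}-\norm{\Pi(e-Ax)}\Big|\le\omega_K\big(\norm x+n^{-1/2}\big)+O_\PP(K^CR_L).
\end{equation}

The matrix $D\Pi D$ has $K-L\to\infty$ non-zero eigenvalues, each at least $\min_kD_k^2$. By rotation invariance of $W$, the smallest eigenvalue of $A^\top\Pi A$ is at least $K^{-C}$ with high probability. Let $\check x$ correspond to $\check\beta$. From $S(\check\beta)\le S(\beta_0)$ and \eqref{lin},
\begin{equation}\label{crude}
\norm{\check x}=O_\PP\big(K^C(n^{-1/2}+R_L)\big).
\end{equation}
If $\gamma\le1$, then $L/K\to1$ and \eqref{RL} gives $R_L=m_+^{-1/2}N^{-\gamma/2+o(1)}$. Since $n^{-1/2}=m_+^{-1/2}N^{-1/2}$, this proves part (i).

\medskip\noindent\emph{Step 4: the limit law.} Let $\gamma>1$. Then $L=\lceil(1+\varepsilon_K)K_*\rceil$ for large $n$, and $K_*\log K=\log N+O(K\log\log K)$. By \eqref{RL}, $\sqrt n\,R_L\le\exp(-cK\sqrt{\log K})$, which is negligible.

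Put $x^\circ=(A^\top\Pi A)^{-1}A^\top\Pi e$. It is $O_\PP(K^Cn^{-1/2})$, so with high probability it corresponds to a point of the search region. By \eqref{lin} and \eqref{crude}, $\norm{\Pi(e-A\check x)}$ exceeds $\norm{\Pi(e-Ax^\circ)}$ by at most a negligible multiple of $n^{-1/2}$. Since
\[
\norm{\Pi A(\check x-x^\circ)}^2=\norm{\Pi(e-A\check x)}^2-\norm{\Pi(e-Ax^\circ)}^2
\]
and $\norm e=O_\PP(\sqrt{K/n})$, it follows that $\sqrt n\,(\check x-x^\circ)$ is negligible.

We have $G_0\to G_*$ pointwise, with bounded second derivatives. So $D_k^2$ is a uniformly bounded function of $t_k$ that converges locally uniformly to $g$. The weights $v_k^{-1/2}$ change the logarithms of the minors by $O(K\log K)$. Lemmas \ref{quad} and \ref{lev}(i) therefore give
\[
K^{-1}A^\top\Pi A\to_\PP\iota(\gamma)I_{p-1}.
\]
Given the $t_k$, the entries of $\Pi A=\Pi DW$ are centered Gaussian with bounded variances, so their maximum is $O_\PP(\sqrt{\log K})$. Lyapunov's theorem, applied conditionally on the shifts, yields $\sqrt{nK}\,x^\circ\to_d\mathcal N(0,\iota(\gamma)^{-1}I_{p-1})$. The component of $\check\beta-\beta_0$ along $\beta_0$ is $O(\norm{\check x}^2)$, and part (ii) follows.
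\end{proof}

\section{Proof of the efficiency bound}\label{app:bound}

We use the van Trees inequality \cite{GL} in the following form. Let the coordinates of a parameter $\vartheta$ have independent, compactly supported, continuously differentiable prior densities with Fisher informations $I_i$. Let $\mathcal I(\vartheta)$ be the information matrix of a smooth model. For every fixed vector $F$ with $F_1=1$, the Bayes mean squared error for $\vartheta_1$ is at least
\begin{equation}\label{vT}
\Big\{\E\,F^\top\mathcal I(\vartheta)F+\sum_iF_i^2I_i\Big\}^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{bound}(ii)]
\emph{Step 1: the prior.} Fix $\varepsilon\in(0,1)$ and put $L=\lfloor(1-\varepsilon)K_*\rfloor$. Use the functions $h_j$, $0\le j<L$, of \eqref{hbar}, for which $B=e^{CK}$. Consider the submodel
\[
\beta_x=\sqrt{1-x^2}\,\beta_*+xu,\qquad H_\theta=H_*+\sum_{j<L}\theta_jh_j .
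\]
Here we write $t_k=\beta_*^\top\xi_k$ and $u_k=u^\top\xi_k$. Let $V,V_j,V_k'$ be independent with density $\cos^2(\pi v/2)$ on $[-1,1]$, and put
\[
x=\frac{MV}{2\sqrt{nK}},\qquad\theta_j=\tau V_j,\qquad t_k'=t_k+\kappa V_k',\qquad\text{where}\quad\tau=\frac{e^{-K}}{B\sqrt{m_+}},\quad\kappa=\frac{e^K}{\sqrt n}.
\]
Then $(\beta_x,H_\theta)$ is independent of the shifts and lies in the set appearing in the theorem. Clipping $u^\top\bar\beta$ to the range of $x$ makes $nK$ times its squared error no larger than the truncated loss. It is thus enough to bound the Bayes mean squared error for $x$.

We reveal the $t_k'$ and the components of the shifts in $\beta_*^\perp$, and condition on them. This can only lower the Bayes risk. The remaining parameter is $\vartheta=(x,\theta,t_1,\dots,t_K)$, and its coordinates are independent. The conditional density of $t_k$ is proportional to $\varphi(t/r)\cos^2\{\pi(t-t_k')/(2\kappa)\}$ on $|t-t_k'|\le\kappa$. With high probability all $|t_k'|$ and $|u_k|$ are at most $T+1$. The Fisher information of each of these densities is then at most $C\kappa^{-2}$.

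\medskip\noindent\emph{Step 2: the least favorable direction.} Write $G_k=G_*(t_k')$, $G_k'=G_*'(t_k')$ and
\[
v_k=G_k(1-G_k)+G_k'^2,\qquad y_k=\frac{G_k'u_k}{\sqrt{v_k}},\qquad\Phi_{kj}=\frac{\bar h_j(t_k')}{\sqrt{v_k}} .
\]
Let $\Pi$ be the projector associated with $\Phi$. Define $F=(1,F_\theta,F_t)$ by
\[
y+\Phi F_\theta=\Pi y,\qquad F_{t,k}=-G_k'(\Pi y)_k/\sqrt{v_k}.
\]
This vector depends only on the revealed variables. By \eqref{hbar} and Lemma \ref{interp}, with high probability
\begin{equation}\label{Fsize}
\norm{F_t}\le K^C,\qquad\norm{F_\theta}_1\le e^{CK}K^{L/2}=N^{(1-\varepsilon)/2+o(1)}.
\end{equation}

\noindent\emph{Step 3: the information in this direction.} The success probability in population $k$ is
\[
\pi_k(\vartheta)=\Big(G_*+\sum_j\theta_j\bar h_j\Big)(s_k),\qquad s_k=\sqrt{1-x^2}\,t_k+xu_k .
\]
On the support of the prior, $|s_k-t_k'|\le2\kappa$, and $\sum_j\theta_j\bar h_j$ and its derivative are bounded by $e^{-K}$. Also, by \eqref{B}, \eqref{Fsize} and $n\ge N$,
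\[
\Big|\sum_jF_{\theta,j}\{\bar h_j(s_k)-\bar h_j(t_k')\}\Big|\le2\kappa B\norm{F_\theta}_1\le N^{-\varepsilon/2+o(1)}.
\]
Up to uniformly negligible errors, therefore, $\pi_k(\vartheta)$ equals $G_k$ and its derivative along $F$ equals
\[
G_k'u_k+\sum_jF_{\theta,j}\bar h_j(t_k')+G_k'F_{t,k}=\frac{G_k(1-G_k)}{\sqrt{v_k}}(\Pi y)_k .
\]
Since $G_k(1-G_k)\ge K^{-C}$, the responses of population $k$ have information $nG_k(1-G_k)(\Pi y)_k^2/v_k$ along $F$, up to a negligible multiple of $n$. Its covariates have information $nF_{t,k}^2=nG_k'^2(\Pi y)_k^2/v_k$. The total for the unmatched data is $n\norm{\Pi y}^2+o_\PP(n)$.

By (A2), $H_\theta(1-H_\theta)\ge H_*(1-H_*)/4$. The information of the matched sample along $F$ is thus at most
\[
Cm\big(1+B^2\norm{F_\theta}_1^2\big)\le m_+N^{1-\varepsilon+o(1)}=o(n).
\]
The prior term in \eqref{vT} is at most
\[
\frac{CnK}{M^2}+\frac{C\norm{F_\theta}^2}{\tau^2}+\frac{C\norm{F_t}^2}{\kappa^2}=\frac{CnK}{M^2}+o(n).
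\]

\noindent\emph{Step 4: conclusion.} By \eqref{hbar}, the maximal minors of $\Phi$ are Vandermonde determinants in the $e^{\eta t_k'}$, with row weights between $K^{-C}$ and $K^C$. With high probability $|e^{\eta t_k'}-e^{\eta t_l'}|=(1+o(1))\eta|t_k-t_l|$ uniformly in $k\ne l$. So Lemma \ref{lev}(i) applies, with $K/L\to\gamma/(1-\varepsilon)$. The $t_k'$ are independent of the $u_k$, and Lemma \ref{quad} gives
\[
K^{-1}\norm{\Pi y}^2\to_\PP\iota\big(\gamma/(1-\varepsilon)\big).
\]
Apply \eqref{vT} conditionally and average over the revealed variables. By Fatou's lemma, the lower limit of $nK$ times the Bayes risk is at least $\{\iota(\gamma/(1-\varepsilon))+C/M^2\}^{-1}$. Let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{blc}]
By \cite[Theorem 1]{DKW}, every $H\in\cH$ is continuous on $\R$ and has a bounded, positive, continuous derivative on $\{0<H<1\}$. On that set $H'/(1-H)$ is non-decreasing and $H'/H$ is non-increasing. If $\pm M$ belong to the set, it follows that, almost everywhere,
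\[
H'\le\frac{H'(-M)}{1-H(-M)}\ \text{ on }(-\infty,-M],\qquad H'\le\frac{H'(M)}{H(M)}\ \text{ on }[M,\infty).
\]
Since $H_*'$ is integrable, these bounds force $H_*'(t)\to0$ as $|t|\to\infty$. Hence $H_*'$ is uniformly continuous. The concave functions $\log H_i$ converge to the differentiable function $\log H_*$, so their derivatives converge uniformly on compact sets. The same is then true of $H_i'$, and the displayed bounds control the tails.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad}]
Given $(\Pi,D,\Gamma)$, the first two terms on the right are the mean of the left side. Each entry has conditional variance at most $C(\norm{D\Pi D}_F^2+\norm{D\Pi\Gamma}_F^2)\le CK$, where $\norm\cdot_F$ is the Frobenius norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{interp}]
The separation follows from a union bound. For $l\ne k$ we have $\E[|t_k-t_l|^{-1/2}\mid t_k]\le C$. By conditional independence, Markov's inequality and a union bound, with high probability
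\[
\prod_{l\le L,\ l\ne k}|t_k-t_l|\ge e^{-CK}\quad\text{for all }k\le L .
\]
On $\mathcal E$ and for large $K$, $z_k\in[1/2,2]$ and $|z_k-z_l|\ge\eta|t_k-t_l|/2$. The absolute values of the coefficients of the Lagrange polynomial $\prod_{l\le L,\,l\ne k}(z-z_l)/(z_k-z_l)$ thus sum to at most $(6/\eta)^Le^{CK}$. Lagrange's formula gives the claim. A negligible displacement changes each gap by at most a factor $2$ with high probability, which affects only $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lev}]
(i) Let $\varrho=\mathcal N(0,r^2)$. Write $(rU,rU')$ in polar coordinates, with radius $R$, and put $R_\gamma=r\sqrt{2\log\gamma}$. The measure
\[
\nu(\cdot)=\PP(rU\in\cdot\,,\ R>R_\gamma)
\]
has mass $1/\gamma$, satisfies $\nu\le\varrho$, and agrees with $\varrho$ outside $[-R_\gamma,R_\gamma]$. We first show that it is the unique minimizer of
\[
I(\nu')=\iint\log\frac1{|s-t|}\,d\nu'(s)\,d\nu'(t)
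\]
among the measures $\nu'\le\varrho$ of mass $1/\gamma$.

Given $R$, the variable $rU$ has the arcsine law on $[-R,R]$. The logarithmic potential of this law equals $\log(2/R)$ on $[-R,R]$ and is smaller outside. Hence the potential $\Upsilon(t)=\int\log(1/|s-t|)\,d\nu(s)$ equals a constant $\Upsilon_0$ on $[-R_\gamma,R_\gamma]$ and is at most $\Upsilon_0$ elsewhere. Therefore
\[
I(\nu')-I(\nu)=2\int_{|t|>R_\gamma}(\Upsilon-\Upsilon_0)\,d(\nu'-\varrho)+I(\nu'-\nu)\ge I(\nu'-\nu).
\]
Since $\nu'-\nu$ has total mass zero, $I(\nu'-\nu)=\int_0^\infty|\widehat{\nu'}(\omega)-\widehat\nu(\omega)|^2\,d\omega/\omega$, where the hats denote Fourier transforms. This is positive unless $\nu'=\nu$.

Next we pass to the discrete problem. By arguing along subsequences, we may fix a realization for which three properties hold: the error term in the hypothesis is $o(K^2)$, the empirical measure of the $t_k$ converges weakly to $\varrho$, and $K^{-2}\sum_{k\ne l}\log^2|t_k-t_l|$ is bounded. For a set $J$ of $L$ rows put
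\[
\nu_J=\frac1K\sum_{k\in J}\delta_{t_k},\qquad I_K(J)=\frac1{K^2}\sum_{k\ne l,\ k,l\in J}\log\frac1{|t_k-t_l|}.
\]
Every sequence $\nu_J$ is tight, and its limit points have mass $1/\gamma$ and are dominated by $\varrho$. If $\nu_J\to\nu'$, then $I_K(J)\to I(\nu')$, because the bound on the squared logarithms gives uniform integrability. By choosing the right proportion of nodes in each interval of a slowly refined partition, we find sets $J^\circ$ of size $L$ with $\nu_{J^\circ}\to\nu$.

Draw $J$ with probability proportional to $(\det\Phi_J)^2$, that is, to $\exp\{-K^2I_K(J)+o(K^2)\}$. There are at most $2^K$ sets. Comparison with $J^\circ$ shows that $I_K(J)\le I(\nu)+o(1)$ with probability tending to one. By uniqueness of the minimizer, $\nu_J\to\nu$ in probability.

Let $\Phi_{-k}$ be $\Phi$ without row $k$. The Cauchy--Binet formula and the matrix determinant lemma show that the probability of $k\notin J$ is
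\[
\det(\Phi_{-k}^\top\Phi_{-k})/\det(\Phi^\top\Phi)=\Pi_{kk}.
\]
Averaging over $J$ gives $K^{-1}\sum_k\Pi_{kk}f(t_k)\to\int f\,d(\varrho-\nu)$, which is the stated limit.

\medskip\noindent
(ii) By the Cauchy--Binet formula, the cosine of the angle between the two vectors of maximal minors is the product of the cosines of the principal angles between the column spaces. By assumption, the sine of the former angle is at most $\epsilon$. So the sine of the largest principal angle, which equals $\norm{\Pi'-\Pi}$, is at most $\epsilon$.
\end{proof}

\end{document}
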